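# Nearly Instance-Optimal Identification of the Generalized Condorcet Winner under Likelihood-Ratio Ordered Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dueling bandits, a learner repeatedly queries exactly $k$ of $m$ arms and observes the winner. We determine the instance-wise sample complexity of identifying the generalized Condorcet winner (GCW), up to logarithmic factors, for all models generated by independent utilities whose densities are ordered by likelihood ratio and that have a unique best arm. This nonparametric class contains the Plackett-Luce model, the Thurstone model and every random utility model with i.i.d. log-concave noise.

We give one algorithm that is correct whenever a strict GCW exists. On every instance of the class, for every $k$ and every error probability $\gamma\le 1/10$, its expected sample complexity is nearly that of the best algorithm with the same correctness guarantee, even one that knows the instance up to relabeling. The loss is polylogarithmic in $m$ and doubly logarithmic in the complexity of the instance. That complexity has an explicit formula, which includes the cost of finding suitable arms with which to fill a query.

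## 1 Introduction

A GCW is an arm that is the most likely winner of every query containing it. Haddenhorst, Bengs and Hüllermeier [7] showed that identifying it takes about $\frac{m}{kh^2}\ln\frac1\gamma$ queries in the worst case, where $h$ bounds the gaps between winning probabilities from below. They also proved an instance-wise lower bound. Their algorithm does not match it, and on the equal-gap instance of their Remark F.3 the bound they obtain is a factor $k$ below the worst case. This leaves open what a given instance costs, and whether a learner without parametric knowledge can attain that cost.

For $k>2$ the question involves a difficulty that duels do not have. To compare two arms, the learner must choose $k-2$ further arms, which we call *fillers*. This choice can change the information in a query by a factor of order $k$. Weak fillers are best in some models, and strong arms that have already been beaten are best in others. Moreover, the learner does not know in advance which arms are weak or strong.

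We solve the problem, up to logarithmic factors, for independent utilities ordered by likelihood ratio. Let $\mathrm{OPT}(\mathbf P,\gamma)$ be the least expected sample complexity on $\mathbf P$, averaged over relabelings, among algorithms that are correct on all models with a strict GCW. We define an explicit quantity $H=H(\mathbf P,\gamma)$ and construct one such algorithm $\mathcal A^*$. For every $\mathbf P$ in the class and every $\gamma\le1/10$,

$$
\frac{c\,H}{\ln^6 m}\;\le\;\mathrm{OPT}(\mathbf P,\gamma)\;\le\;\mathbb E_{\mathbf P}[T^{\mathcal A^*}]\;\le\;C\,H\,\ln^{11}(m)\,\ln\ln(8H).
$$

The constants $c,C>0$ are absolute. In particular, they do not depend on the utility distributions. The exponents are not optimized.

The proof has three parts.

- The information that a query carries about an arm is determined, up to constants, by one number, the *level* of the query (Section 4).
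- Within $N$ queries, no algorithm is likely to reach a level far outside an explicit interval (Section 5).
- Two search procedures nearly reach the ends of this interval. Mixing their outputs approximates every level in between (Section 6).

## 2 Related Work

The GCW was studied for regret minimization in [1] and for identification in [7].

The closest instance-optimality result is due to Chen, Li and Mao [3], whose benchmark with randomly permuted labels we adopt. They treat top-item selection under the Plackett-Luce assumption, with queries of size *at most* $k$, and their lower bound is for constant confidence. There the noise law is known and no fillers are needed.

Saha and Gopalan [11] study the Plackett-Luce model with queries of size exactly $k$. We do not use their upper bound, which is quoted as Theorem B.2 in [7] and cannot hold as stated. For $m=k$ and weights $(1,1-\frac1k,\frac1k,\dots,\frac1k)$ it gives $O(k\ln k)$ at constant confidence. However, exchanging the first two weights changes the outcome of the only possible query by $O(k^{-2})$ in KL divergence, so $\Omega(k^2)$ queries are necessary.

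For other noise laws, worst-case PAC bounds are known for the best item [12] and for rankings [2]. Vojnovic and Yun [15] showed, in passive estimation, that the benefit of large comparison sets depends on the noise. For pairwise ranking, Heckel et al. [6] showed that a model-free algorithm can be nearly optimal on parametric instances.

For general dueling bandits, Karnin [8] introduced the explore-then-verify scheme, which we use. Saad, Thuot and Verzelen [10] exhibited a trade-off between locating informative opponents and certifying the winner. Our trade-off concerns fillers and does not arise for $k=2$.

Our lower bound uses the usual change of measure [9] and an exchange of labels in the spirit of [14]. Knockout tournaments for noisy maximum finding go back at least to [4].

## 3 The GCW Identification Problem

### 3.1 Setting

Let $2\le k\le m$, and let $[m]_k$ be the family of $k$-subsets of $[m]$. A probability model is a family $\mathbf P=\{\mathbf P(\cdot|S)\}_{S\in[m]_k}$ of distributions. A query $S$ returns an independent draw from $\mathbf P(\cdot|S)$.

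Arm $i$ is a GCW with *margin* $h$ if $\mathbf P(i|S)\ge\mathbf P(j|S)+h$ for all $S\ni i$ and $j\in S\setminus\{i\}$. It is *strict* if this holds for some $h>0$. A *$\gamma$-solution* is an algorithm that, on every model with a strict GCW, terminates almost surely and returns the GCW with probability at least $1-\gamma$. We write $T^{\mathcal A}$ for the number of queries of $\mathcal A$, and $\mathbf P^\sigma$ for $\mathbf P$ relabeled by a permutation $\sigma$. Put

$$
\mathrm{OPT}(\mathbf P,\gamma):=\inf_{\mathcal A\ \gamma\text{-solution}}\ \frac1{m!}\sum_\sigma\mathbb E_{\mathbf P^\sigma}[T^{\mathcal A}].
$$

The algorithm in this infimum may depend on $\mathbf P$.

Throughout, $\gamma\le1/10$, $\Gamma:=\ln(1/\gamma)$ and $L:=100\lceil\log_2m\rceil$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. Random subsets are uniform. We use Chernoff's bounds and the variance bound also for sampling without replacement [5].

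### 3.2 Ordered utility models

**Definition 3.1.** $\mathbf P$ is an *ordered utility model* if $\mathbf P(i|S)=\mathbb P(X_i=\max_{j\in S}X_j)$ for independent real random variables $X_1,\dots,X_m$ with densities $f_1,\dots,f_m$ such that, after relabeling,

$$
f_i(x)f_j(y)\le f_i(y)f_j(x)\qquad\text{for all } i<j,\ x<y,
$$

and $X_1,X_2$ have different laws.

Examples are the shifts $X_i=\mu_i+\xi_i$ with $\mu_1>\mu_2\ge\dots\ge\mu_m$ and i.i.d. log-concave noise. The $f_i$ need not, however, be shifts of one another. In the analysis the arms are numbered in this order, which the algorithms do not know.

## 4 The Complexity of an Instance

Let $F_j$ be the distribution function of $X_j$, and let $\bar F_j=1-F_j$. For $t\in(0,1)$ choose $x(t)$ with $\bar F_1(x(t))=t$, and define

$$
w_j(t):=\bar F_j(x(t)),\qquad W_A(t):=\sum_{j\in A}w_j(t),\qquad\rho_j(t):=1-\frac{w_j(t)}t,\qquad K_j(t):=t\rho_j(t)^2 .
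$$

We call $w_j(t)$ the *weight* of $j$ at $t$. The likelihood-ratio order has the following consequences (cf. [13, Ch. 1.C]).

- **(F1)** For $i<j$, we have $\bar F_j\le\bar F_i$, and $\bar F_j/\bar F_i$ is nonincreasing where $\bar F_i>0$.
- **(F2)** Each $w_j$ is convex on $[0,1)$ with $w_j(0)=0$, because its slope is $f_j/f_1$ at $x(t)$. So $w_j(t)/t$ is nondecreasing and $\rho_j$ is nonincreasing.
- **(F3)** The function $t\rho_j(t)$ is concave and nonnegative. Hence $t'\rho_j(t')\ge(1-t')\,t\rho_j(t)$ for $t\le t'<1$, and $\rho_j>0$ for $j\ge2$.

A *pool* is a set $A$ of at least $k$ arms. Its *level* $\lambda(A)\in[\frac1{3k},\frac12]$ is the solution of

$$
t+\tfrac k{|A|}W_A(t)=\tfrac12 .
$$

Strong pools have low levels. By (F2), for $t\le1/2$ and $R>0$,

$$
\tfrac k{|A|}W_A(t)\le R\ \Rightarrow\ \lambda(A)\ge\tfrac t{2R+1},\qquad
\tfrac k{|A|}W_A(t)\ge R\ \Rightarrow\ \lambda(A)\le t\max\{1,\tfrac1{2R}\}.\tag{1}
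$$

**Lemma 4.1.** Let $S\in[m]_k$, $l\in S\setminus\{1\}$, $p^*=\max_i\mathbf P(i|S)$ and $D=p^*-\mathbf P(l|S)$. Then $D^2/p^*\lesssim K_l(\lambda(S))$. If $1\in S$, then $p^*=\mathbf P(1|S)$ and $D^2/p^*\asymp K_l(\lambda(S))$. In particular, arm $1$ is a strict GCW.

We next describe the levels that can be reached with $N$ queries. Put $t_0:=\lambda([m])$.

*Weak fillers.* Let $M(N):=\max\{k,\lceil mk/(k+N)\rceil\}$. Let $t_+(N)$ be the level of the pool of the $M(N)$ weakest arms.

*Strong fillers.* Let $x_j$ be the largest solution of $\frac km\sum_v\min\{\bar F_v(x),\bar F_j(x)\}=\frac12$. Define

$$
B_j:=\frac m{k\bar F_j(x_j)}\in[2j,2m],\qquad\nu_j(N):=\min\Big\{k,\ j,\ \frac{jN}{B_j}\Big\}.
$$

Roughly, $B_j$ is the time needed to see arm $j$ win, and $\nu_j(N)$ is the number of arms from $[j]$ that can be collected for one query. Let $t_-(N)$ be the smallest $t\le t_0$ such that $\nu_j(N)w_j(t)\ge1$ for some $j$. If there is no such $t$, let $t_-(N)=t_0$.

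Then $t_-(N)\le t_0\le t_+(N)$, the interval $[t_-(N),t_+(N)]$ grows with $N$, and

$$
\nu_j(N)\,w_j(t_-(N))\le1\qquad\text{for all }j.\tag{2}
$$

**Definition 4.2.** Put

$$
a_n(t,N):=1+\frac nk+n\,w_n(t)+\sum_{N<v\le n}w_v(t).
$$

The complexity $H(\mathbf P,\gamma)$ is the least integer $N\ge B_1$ such that, for every $n\in\{2,\dots,m\}$, some $t\in(0,t_+(N)]$ satisfies

$$
\Gamma\,a_n(t,N)\ \le\ N\,t\,\rho_n\big(\max\{t,t_-(N)\}\big)^2.\tag{3}
$$

Here $a_n$ is essentially the number of different queries of level $t$ needed to accommodate the arms of rank about $n$. Its last term accounts for stronger arms that cannot be separated from them within the budget. The choice $t=t_0$ shows that $H$ is finite.

## 5 Lower Bounds

In this section $\mathbf P$ is an ordered utility model whose arms receive uniformly random labels. The first two statements hold for every algorithm and every integer $N\ge1$.

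**Lemma 5.1.** The probability $\pi_j$ that arm $j$ wins at least one of the first $N$ queries satisfies $\pi_j\lesssim LN/B_j$. The probability that the algorithm returns arm $1$ within $N$ queries is $O(LN/B_1)$.

**Proposition 5.2.** With probability at least $0.9$, each of the first $N$ queries $S$ satisfies

$$
t_-(N)/L^3\ \lesssim\ \lambda(S)\ \lesssim\ L\,t_+(2048LN).
$$

**Theorem 5.3.** For every ordered utility model $\mathbf P$ and $\gamma\le1/10$,

$$
\mathrm{OPT}(\mathbf P,\gamma)\gtrsim H(\mathbf P,\gamma)/\ln^6m .
$$

The proofs are in Appendix B.

## 6 Upper Bounds

The algorithm works in phases with a doubling budget $N$. Each phase first records two families of pools, $\mathcal U$ and $\mathcal V$, each with at most $L$ members.

**Algorithm 1 (strong pools $\mathcal U$).**

1. Record $[m]$. If $m<2k$, stop.
2. If $N\ge m/4$, let $U=[m]$. Otherwise make $N$ queries, each on a random $k$-subset of the arms that have won none of them so far. Let $U$ be the set of winners.
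3. While $|U|>k$: record $U$, query $\lfloor|U|/2\rfloor$ independent random $k$-subsets of $U$, and replace $U$ by the set of winners.
4. Add arbitrary arms to $U$ until $|U|=k$, and record $U$.

**Algorithm 2 (weak pools $\mathcal V$).**

1. Let $s=\min\{N,m-k\}$, and let $V$ be a random set of $k+s$ arms.
2. While $|V|>k$ and fewer than $200sL$ queries have been made, query a random $k$-subset of $V$. Delete an arm from $V$ as soon as it has $L$ wins.
3. Record the initial $V$, the final $V$, and every $V$ whose size is a power of two.

**Proposition 6.1.** Let $\mathbf P$ be an ordered utility model, $H=H(\mathbf P,\gamma)$ and $N\ge600H$. With probability at least $0.94$, there are $U\in\mathcal U$ and $V\in\mathcal V$ with

$$
\lambda(U)\le L\,t_-(H),\qquad\lambda(V)\ge t_+(H)/(1000L).
$$

To *fill* a set from $V$ means to draw a random $k$-subset of $V$ and add arms from it until the set has size $k$.

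**Algorithm 3 (RESOLVE$(E,\beta)$, for a list $E$ of $n$ pairs).** Consider every $U\in\mathcal U$, every $V\in\mathcal V$, every power of two $r\le\min\{n,\max\{1,k/4\}\}$, and every $b\in\{0,1,2,4,\dots\}$ with $2r+b\le k$. For each combination, repeat the following $L$ times.

1. Shuffle $E$ and cut it into blocks of $r$ pairs. The last block may be shorter.
2. For each block, take its arms, add a random $b$-subset of $U$, and fill from $V$. Query the resulting set $\lfloor N/\lceil n/r\rceil\rfloor$ times.
3. For each pair $\{i,j\}$ of the block, with win counts $n_i$ and $n_j$, declare $i\succ j$ if $n_i-n_j>\sqrt{2\beta(n_i+n_j)}$.

**Algorithm 4 ($\mathcal A^*$).** For $\phi=1,2,\dots$, put $N=2^\phi$ and do the following.

1. Run Algorithms 1 and 2.
2. *Knockout.* Start with all arms. While more than one arm remains, form a random matching $E$, with a bye if necessary, and call RESOLVE$(E,L)$. If exactly one arm of a pair was declared better than the other, keep that arm. Otherwise keep either one. Call the last remaining arm $\hat\imath$.
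3. *Verification.* Let $A=[m]\setminus\{\hat\imath\}$ and $\beta_\phi=\Gamma+L+2\ln\phi$. Perform $L$ rounds. In each round, do (a) and (b) for every $V\in\mathcal V$ and every power of two $r\le\max\{1,\min\{|A|,k\}/2\}$, and then do (c).
   - (a) Set $A'=A$. Repeat $\min\{N,\lfloor|A|/2\rfloor\}$ times: fill a random $r$-subset of $A'$ from $V$, query it, and delete the winner from $A'$ if it belongs to $A'$.
   - (b) Call RESOLVE$(\{\{\hat\imath,l\}:l\in A'\},\beta_\phi)$.
   - (c) Delete from $A$ every $l$ for which $\hat\imath\succ l$ was declared in this round. If $A$ is empty, return $\hat\imath$.

**Theorem 6.2.** For $\gamma\le1/10$, $\mathcal A^*$ is a $\gamma$-solution, and the following bounds hold.

(i) On every ordered utility model, with $H=H(\mathbf P,\gamma)$,

$$\mathbb E[T^{\mathcal A^*}]\lesssim H\ln^{11}(m)\ln\ln(8H).$$

(ii) On every model with a GCW of margin $h>0$,

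$$\mathbb E[T^{\mathcal A^*}]\lesssim\frac m{kh^2}\ln^9(m)\big(\Gamma+\ln\ln(16/h)\big).$$

The proofs are in Appendix C. Together with Theorem 5.3 we obtain the main result.

**Corollary 6.3.** For every ordered utility model $\mathbf P$, every labeling of it and every $\gamma\le1/10$,

$$
\mathbb E[T^{\mathcal A^*}]\lesssim\ln^{17}(m)\,\ln\ln\big(8H(\mathbf P,\gamma)\big)\cdot\mathrm{OPT}(\mathbf P,\gamma).
$$

## 7 Examples

**Equal gaps.** Suppose $X_2,\dots,X_m$ have the same law. Then $t_-(N)=t_0$ and $t_+(N)\le2t_0$, so $H\asymp\Gamma m/(kK_2(t_0))$.

For shifts of a log-concave density with gap $\Delta\to0$, this becomes $H\asymp\Gamma m/(\eta\Delta)^2$. Here $\eta$ is the hazard rate of the noise at its upper $\frac1{2k+2}$-quantile. We have $\eta\asymp1$ for Gumbel noise and $\eta\asymp k$ for uniform noise. So large queries save a factor of order $k^2$ in $H$ in the second case and only a constant in the first.

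**Beaten arms can be the right fillers.** Let $X_j$ be uniform on $[-\Delta_j,1-\Delta_j]$ with $\Delta_1=0$, so that $w_j(t)=(t-\Delta_j)_+$. Take $m=2k$, a tiny $\Delta_2=\Delta$, $\Delta_3=\dots=\Delta_k=1/k$, and $\Delta_j=1$ for $j>k$. The query $[k]$ has level $\asymp1/k$ and $K_2\asymp k\Delta^2$. Filling $\{1,2\}$ with the weakest arms gives only $K_2\asymp\Delta^2$.

**The search for fillers can dominate.** Let $k\ge16$ and $m\ge8k$. Take the Plackett-Luce model with parameters $1$ and $1-\Delta$, followed by $m-k$ parameters $k^{-1/2}$ and $k-2$ parameters $1/k$. Let $\Delta^{-2}=m/\sqrt k$.

Here $w_j(t)\asymp\theta_jt$ for $t\le1/2$, where $\theta_j$ is the parameter of arm $j$. Hence $t_+(N)\asymp k^{-1/2}$ for $N\le m/4$, and $t_+(m)\asymp1$. Condition (3) gives $H\asymp m+\Gamma m/\sqrt k$. At constant confidence, $H$ thus exceeds the coefficient of $\ln(1/\gamma)$ by a factor of order $\sqrt k$.

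## 8 Conclusion

For ordered utility models, one model-free algorithm is nearly optimal on every instance, for every query size and every $\gamma\le1/10$.

The result has three limitations. The powers of $\ln m$ are large, so the algorithm is not meant for practical use. The comparison is with algorithms that are correct on all models with a strict GCW, and it does not cover algorithms that may fail outside a parametric family. Outside the ordered class we prove only the margin bound of Theorem 6.2(ii).

## A Proof of Lemma 4.1

Write $t=\lambda(S)$. For $i\in S$, let $y_i=\max_{v\in S\setminus\{i\}}X_v$ and $Y_i=\bar F_1(y_i)$. Then $\mathbb P(Y_i>t)\ge1-W_S(t)\ge1/2$. For $t\le z<1$, (F2) gives $z+W_S(z)\ge z/(2t)$, and therefore

$$
\mathbb P(Y_i>z)\le e^{-W_{S\setminus\{i\}}(z)}\le e^{2-z/(2t)} .
$$

Thus $\mathbb EY_i\asymp t$. If $1\in S$, this says $\mathbf P(1|S)=\mathbb EY_1\asymp t$.

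For $j<l$, put $\delta_j=\mathbb E[\bar F_j(y_l)-\bar F_l(y_l)]$. Then $0\le\delta_j\le\delta_1$.

Suppose $j\in S$. Raise $X_l$, by a monotone coupling, to a variable with the law of $X_j$. Afterwards $j$ and $l$ both win with probability $\mathbf P(l|S)+\delta_j$. The winning probability of $j$ has dropped by an amount in $[0,\delta_j]$. Hence

$$
\delta_j\le\mathbf P(j|S)-\mathbf P(l|S)\le2\delta_j.\tag{4}
$$

In particular, $p^*$ is attained at $j=\min S$.

If $Y_l\ge t$, then $\bar F_1(y_l)-\bar F_l(y_l)\le Y_l\rho_l(t)$ by (F1). If $Y_l<t$, the same difference is at most $2t\rho_l(t)$ by (F3). So $\delta_1\lesssim t\rho_l(t)$.

If $l=\min S$, then $D=0$. Otherwise, with $j=\min S$,

$$
\frac{D^2}{p^*}\le\frac{4\delta_j^2}{\mathbf P(l|S)+\delta_j}\le\frac{4\delta_1^2}{\mathbf P(l|S)+\delta_1}=\frac{4\delta_1^2}{\mathbb EY_l}\lesssim K_l(t).
$$

Finally, let $1\in S$. Then $Y_l\le\bar F_1(X_1)$, which is uniform on $[0,1]$. Hence $\mathbb P(t<Y_l\le3/4)\ge1/4$. By (F3) and (4), $D\ge\delta_1\ge t\rho_l(t)/16$. ∎

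## B Proofs for Section 5

### B.1 Exposure

Attach an independent uniform variable $\xi_{\tau,p}$ to each time $\tau$ and label $p$. Arm $i$ with label $p$ has utility $F_i^{-1}(\xi_{\tau,p})$ at time $\tau$. Ties have probability zero. We also allow one arm to be replaced by a *dummy* with utility $-\infty$, which is weaker than every other arm.

Say that arm $u$, with label $p$, is *$v$-exposed* at time $\tau$ if it is queried at that time and $F_v^{-1}(\xi_{\tau,p})$ is at least the winning utility. Unless stated otherwise, exposure refers to the first $N$ queries.

**Lemma B.1.**

(a) Let $u$ be weaker than $v$. Run the algorithm twice with the same randomness, exchanging the labels of $u$ and $v$ in the second run. Outside an event of probability at most $2\pi_v$, the first $N$ queries and answers agree as labels, and $u$ is not $v$-exposed.

(b) Without a dummy, an arm $u>j$ is $j$-exposed with probability at most $\min\{2\pi_j,2N/j\}$.

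(c) Let $R_\tau$ be the set of arms $u>j$ that are not $j$-exposed before time $\tau$. Condition on all $\xi$, the algorithm's randomness, the set $R_\tau$, and the labels of the arms outside $R_\tau$. Then the labels queried at time $\tau$ are determined, and the arms of $R_\tau$ are assigned uniformly to their labels.

*Proof.* (a) Both labelings are uniform. So with probability at least $1-2\pi_v$, arm $v$ wins no query in either run. On this event, suppose the runs agree before time $\tau$.

If $u$ were $v$-exposed at time $\tau$ in one run, then $v$ would win in the other run. Indeed, $v$ would have at least the first run's winning utility, and no other label's utility would be larger than in the first run. So $u$ is not exposed, and in particular it does not win. Both winners are therefore the best of the remaining labels. Induction on $\tau$ completes the argument.

(b) A $j$-exposed arm is $v$-exposed for every $v\le j$. Apply (a) and use $\sum_v\pi_v\le N$.

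(c) Whenever a label of $R_\tau$ was queried before time $\tau$, every arm $u>j$ placed there would have had less than the winning utility. Permuting the arms of $R_\tau$ therefore changes neither the earlier queries, answers and winning utilities nor the set $R_\tau$. The labeling is uniform on each resulting class. ∎

### B.2 Proof of Lemma 5.1

We may assume $B_j\ge4$. Replace $j$ by the dummy, and let $\pi^0_v$ denote the analogue of $\pi_v$ in this run. The original run agrees with the dummy run until $j$ first wins. So $\pi_j$ is the probability that the dummy is $j$-exposed. The dummy run does not depend on the $\xi$ at the dummy's label.

Call a query containing the dummy *hard* if its winning utility is at least $x_j$, and *easy* otherwise. Put $p=\bar F_j(x_j)=m/(kB_j)\ge1/(2k)$.

*Hard queries.* Let $Z$ count the queries that contain the dummy. Average Lemma B.1(a) over $v\ne j$ and apply Markov's inequality. This gives

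$$
\mathbb P(Z\ge q)\le\frac{kN}{(m-1)q}+\frac{2N}{m-1}.
$$

Exposure in a hard query thus has probability at most

$$
\mathbb E\min\{1,pZ\}\le p\sum_{q\le\lceil1/p\rceil}\mathbb P(Z\ge q)\lesssim\frac{pkNL}m+\frac Nm\lesssim\frac{LN}{B_j}.
$$

*Easy queries.* Let $\pi'$ be the probability of $j$-exposure in an easy query. Put $\theta_v=\min\{1,\bar F_v(x_j)/p\}$. By (F1), $\bar F_v(y)\ge\theta_v\bar F_j(y)$ for $y<x_j$.

Given the dummy run, exposures at different times are independent. By thinning, the dummy is therefore $v$-exposed with probability at least $\theta_v\pi'$. Lemma B.1(a) gives $\theta_v\pi'\le2\pi_v^0$. Since $\sum_{v\ne j}\theta_v=B_j/2-1$, we obtain $\pi'\lesssim N/B_j$. This proves the first statement.

For the second, take $j=1$. Averaging Lemma B.1(a) shows that the dummy is returned within $N$ queries with probability at most $(1+2N)/(m-1)\lesssim N/B_1$. Adding $\pi_1$ finishes the proof. ∎

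### B.3 Proof of Proposition 5.2

**Claim 1.** The lower estimate holds with probability at least $0.95$.

*Proof.* Let $t=t_-(N)$, so that $\frac kmW_{[m]}(t)\le\frac12$. Split the arms other than $1$ into the $\lceil\log_2m\rceil$ classes $(j,2j]\cap[m]$ with $j=1,2,4,\dots$. We show that each class contributes $O(L^2)$ to $W_S(t)$. Its arms have weight at most $w_j(t)\le W_{[m]}(t)/j$.

If $j>m/2$, the contribution is at most $kw_j(t)\le1$. If $\nu_j(N)=k$ or $N/B_j\ge c/L^2$, then $\min\{j,k\}\lesssim L^2\nu_j(N)$, and (2) gives the bound.

In the remaining case, $\nu_j(N)=jN/B_j$ and $N\le2m$. Choose $c$ small, and apply Lemmas 5.1 and B.1(b) together with Markov's inequality. With probability at least $1-2/L$, two things hold:

- at most $O(L^2\nu_j(N))$ arms of the class are $j$-exposed;
- at least $m/4$ arms $u>j$ are not $j$-exposed.

By (2), the exposed arms of the class contribute $O(L^2)$. Whenever $|R_\tau|\ge m/4$, Lemma B.1(c) and Chernoff's bound show that query $\tau$ contains at most $24kj/m+L$ unexposed arms of the class, except with probability $2^{-L}$. These arms contribute $O(L)$.

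A union bound over times and classes gives $W_S(t)\lesssim L^3$ for all $N$ queries, with probability at least $0.95$. Now apply (1). ∎

**Claim 2.** The upper estimate holds with probability at least $0.95$.

*Proof.* Put $N_2=2048LN$. If $k\le L$, any two levels differ by a factor $O(L)$. If $M(N_2)=k$, then $t_+(N_2)$ is the largest level of any query. We may therefore assume $k>L$ and $k+N_2<m$.

*Case $N_1:=LN\le k$.* Let $t=t_+(N_1)$ and $M=M(N_1)\ge m/2$. We may assume $t<1/4$. Put $\tilde w_v=\min\{w_v(t),1/N_1\}$.

If none of the $M$ weakest arms is truncated, then $\frac km\sum_v\tilde w_v\ge\frac M{4m}\ge\frac18$. Otherwise at least $m-M+1\ge mN_1/(k+N_1)$ arms have $\tilde w_v=1/N_1$, and the same bound holds.

By Chernoff's bound, a random $k$-set $S$ has $W_S(t)\le1/16$ with probability at most $e^{-N_1/64}$. Given the algorithm's randomness, at most $k^N$ label sets can occur among the first $N$ queries. Each of them is a random $k$-set of arms. Since $k^Ne^{-LN/64}\le0.05$, the claim follows from (1).

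*Case $LN>k$.* Let $t=t_+(N_2)$ and $M=M(N_2)\le2mk/N_2\le m/1024$. Again assume $t<1/4$. Take $j=\lceil m/2\rceil$.

By Lemma B.1(b), the expected number of $j$-exposed arms $u>j$ is at most $2N$. Among the $M$ weakest arms it is at most $4NM/m\le k/(256L)$. So with probability at least $0.99$, all $|R_\tau|$ are at least $m/4$, and at most $k/4$ of the $M$ weakest arms are exposed.

Given $|R_\tau|\ge m/4$, Lemma B.1(c) shows that query $\tau$ contains at least $k/4$ unexposed arms from the $M$ weakest with probability at most $2^k(4M/m)^{k/4}\le2^{-k}$. We take a union bound over the $N<m$ times.

With probability at least $0.95$, every query thus contains at least $k/2$ arms outside the $M$ weakest. Each of them has at least the average weight of the $M$ weakest, which exceeds $1/(4k)$ at $t$. Hence $W_S(t)\ge1/8$, and (1) applies. ∎

### B.4 Proof of Theorem 5.3

Let $\mathcal A$ be a $\gamma$-solution with finite average sample complexity $\bar T$, and put $N=\lceil100\bar T\rceil$. The algorithm stops without a query with probability at most $2\gamma$. Hence $\bar T\ge0.8$ and $N\lesssim\bar T$.

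With probability at least $0.89$, $\mathcal A$ returns arm $1$ within $N$ queries. By Lemma 5.1, $B_1\lesssim LN$. We show that $N':=CL^6N$, for a large integer $C$, satisfies the conditions of Definition 4.2.

For $l\ge2$, let $I_l$ be the sum of $K_l(\lambda(S))$ over those of the first $N$ queries $S$ that contain $l$.

**Claim 1.** For a small $c>0$, the event that $\mathcal A$ returns $1$ within $N$ queries and $I_l\le c\Gamma$ has probability at most $1/3$.

*Proof.* Fix the labeling. For $S\ni l$, put $p=\mathbf P(l|S)$ and $d=\max_i\mathbf P(i|S)-p+\varepsilon$, and define

$$
\mathbf Q(\cdot|S)=\frac{\mathbf P(\cdot|S)+d\,\mathbf 1_{\{l\}}}{1+d}.
$$

On the other sets, let $\mathbf Q$ agree with $\mathbf P$. Then $l$ is the strict GCW of $\mathbf Q$, and

$$
\mathrm{KL}\big(\mathbf P(\cdot|S),\mathbf Q(\cdot|S)\big)=\ln(1+d)-p\ln(1+d/p)\le\frac{d^2}{p+d}.
$$

For small $\varepsilon>0$, this is $O(K_l(\lambda(S)))$ for all $S\ni l$, by Lemma 4.1.

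Stop $\mathcal A$ after $N$ queries, or just before a query that would make $I_l$ exceed $c\Gamma$. By the chain rule, the stopped transcripts have divergence at most $\Gamma/100$ if $c$ is small. The event in question has probability at most $\gamma$ under $\mathbf Q$. By data processing, its probability $q$ under $\mathbf P$ satisfies $q\Gamma-\ln2\le\Gamma/100$. Since $\Gamma\ge\ln10$, we get $q<1/3$. ∎

Let $j=200N$, and let $t'$ solve $t+\frac km\sum_{v>j}w_v(t)=\frac12$. Then $t'\ge t_0$. Let $r_\tau$ be the number of arms of $R_\tau$, defined for this $j$, in the $\tau$-th query $S_\tau$.

**Claim 2.** If $m>N'$, then with probability at least $0.95$ we have $r_\tau\lambda(S_\tau)\le32Lkt'$ for all $\tau\le N$.

*Proof.* We may assume $t'<1/4$, so that $\sum_{v>j}w_v(t')\ge m/(4k)$. Each arm $v>j$ is $j$-exposed with probability at most $0.01$. By Markov's inequality, with probability at least $0.98$ we have $W_{R_\tau}(t')\ge m/(8k)$ for all $\tau\le N$.

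Condition as in Lemma B.1(c), and suppose this inequality holds. Put $z=32Lkt'/r_\tau$. The claim is trivial unless $r_\tau\ge1$ and $z\le1/2$. By (F2), the $r_\tau$ unexposed arms of $S_\tau$ have expected total weight at least $4L$ at $z$. Their weight is below $2L$ with probability at most $e^{-L/2}$. Otherwise $\lambda(S_\tau)\le z$. A union bound over the $N<m$ times completes the proof. ∎

Let $\mathcal G$ be the event that $\mathcal A$ returns $1$ within $N$ queries, that the conclusion of Proposition 5.2 holds, and, if $m>N'$, that the conclusion of Claim 2 holds. Then $\mathbb P(\mathcal G)\ge0.74$. By Claim 1,

$$
\mathbb P(\mathcal G,\ I_l>c\Gamma)\ge0.4\qquad\text{for every }l\ge2.\tag{5}
$$

*Verification of (3) for $n\le N'$.* Sum (5) over $l\in(n/2,n]$ and use $K_l\le K_n$. This yields a set $S$ whose level $\lambda$ satisfies the bounds of Proposition 5.2 and for which

$$
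rK_n(\lambda)\gtrsim n\Gamma/N,\qquad r:=|S\cap(n/2,n]| .
$$

Now $r\le n$, $r\le k$ and $rw_n(\lambda)\le1/2$. So $a_n(\lambda,N')\le3n/r$, and therefore $\Gamma a_n(\lambda,N')\lesssim N\lambda\rho_n(\lambda)^2$. Take $t=\min\{\lambda,t_+(N')\}$.

- If $t<\lambda$, then $t\gtrsim\lambda/L$ and $t\ge t_-(N')$. Also $a_n(t,N')\le a_n(\lambda,N')$ and $\rho_n(t)\ge\rho_n(\lambda)$.
- If $t=\lambda$, then $\max\{t,t_-(N')\}\lesssim L^3\lambda$. By (F3), $\rho_n(\max\{t,t_-(N')\})\gtrsim\rho_n(\lambda)/L^3$.

In both cases (3) holds with $N'$ in place of $N$.

*Verification of (3) for $n>N'$.* Take $t=\min\{t',t_+(N')\}\ge t_0$. On $\mathcal G$, we have $r_\tau\lambda(S_\tau)\lesssim Lkt$ for every $\tau\le N$.

Since $K_l(\lambda)\le\lambda$, the sum of $I_l$ over the arms $l>j$ that are never $j$-exposed is $O(NLkt)$ on $\mathcal G$. By (5), each $l>j$ has probability at least $0.39$ of being unexposed with $I_l>c\Gamma$ while $\mathcal G$ occurs. As $m-j\ge m/2$, it follows that

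$$
\frac{\Gamma m}{kt}\lesssim LN.\tag{6}
$$

Moreover, $\sum_{v>j}w_v(t)\le m/(2k)$ and $n\ge2j$. Hence $nw_n(t)\le m/k$ and $a_n(t,N')\le4m/k$. By (6), $w_n(t)/t\le m/(ktn)\le1/2$. So $\rho_n(t)\ge1/2$, and (3) follows from (6).

We conclude that $H\le N'\lesssim L^6\bar T$. ∎

## C Proofs for Section 6

In this appendix, $t_\pm:=t_\pm(H)$ and $a_n(t):=a_n(t,H)$.

We use one consequence of Maclaurin's inequality. In a random $r$-subset of a set $A$, the probability that no utility exceeds $x(t)$ is at most

$$
\big(1-W_A(t)/|A|\big)^r\le\exp\big(-rW_A(t)/|A|\big).\tag{7}
$$

### C.1 Proof of Proposition 6.1

**Claim 1.** With probability at least $0.98$, some $U\in\mathcal U$ has $\lambda(U)\le Lt_-$.

*Proof.* If $t_-=t_0$, take $U=[m]$. Otherwise there is $j$ such that $\nu:=\nu_j(H)$ satisfies $\nu w_j(t_-)\ge1$. In particular, $\nu\ge2$. If $m<2k$, then $\frac kmW_{[m]}(t_-)\ge\frac12$, and $[m]$ again suffices. So let $m\ge2k$.

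We first show that, after Step 2, $U$ contains at least $\nu/2$ arms of $[j]$ with probability at least $0.99$. This is clear if $U=[m]$. Otherwise the sampling pool always has at least $3m/4$ arms.

Suppose fewer than $j/2$ arms of $[j]$ have won so far. Mark each arm $v>j$ whose utility exceeds $x_j$. Mark each arm of $[j]$ on a sub-event of $\{X_v>x_j\}$ of probability exactly $\bar F_j(x_j)$. Given that a particular arm is queried, the expected number of other marked arms in the query is at most $\frac43\cdot\frac12$.

The probability that exactly one queried arm is marked, and that this arm lies in $[j]$, is therefore at least

$$
\frac j2\cdot\frac km\bar F_j(x_j)\cdot\frac13=\frac j{6B_j}.
$$

On this event the winner lies in $[j]$. Collecting $\lceil\nu/2\rceil$ such winners takes at most $6\nu B_j/j\le6H$ queries in expectation. Markov's inequality gives the assertion.

Let $J=U\cap[j]$ at this point. Each arm of $J$ has weight at least $1/\nu\ge1/k$ at $t_-$, and $W_J(t_-)\ge1/2$.

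Consider an iteration of Step 3 with $J\subseteq U$ and $\lambda:=\lambda(U)>Lt_-$. An arm $i\in J$ wins if it alone exceeds $x(\lambda)$. By (F2), it wins each query with probability at least

$$
\frac k{|U|}\cdot\frac{w_i(\lambda)}2\ge\frac L{2|U|}.
$$

So it is lost in this iteration with probability at most $e^{-L/6}$. With probability at least $0.99$, either some recorded pool has level at most $Lt_-$, or $J$ is contained in the final $k$-set. In the latter case, that set has level at most $t_-$ by (1). ∎

**Claim 2.** With probability at least $0.96$, some $V\in\mathcal V$ has $\lambda(V)\ge t_+/(1000L)$.

*Proof.* View the initial pool as the first $k+s$ arms of a random ordering. Let $J$ consist of the first $k$ arms in this ordering that belong to the $M=M(H)$ weakest.

The expected number of other arms preceding the last arm of $J$ is $k(m-M)/(M+1)\le H$. Also $\mathbb EW_J(t_+)\le1/2$. Put $t=t_+/200$. By Markov's inequality and (F2), with probability at least $0.98$ the initial pool contains $J$ and $W_J(t)\le1/4$. Condition on such an outcome.

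Call a pool *heavy* if $\frac k{|V|}W_V(t)>L$. In a query from a heavy pool, the winning utility exceeds $x(t)$ except with probability $e^{-L}$, by (7). An arm outside $J$ therefore wins with probability at least $1/2$.

Arms outside $J$ have at most $sL$ wins in total. So the expected number of queries from heavy pools is at most $2sL$. With probability at least $0.99$, the procedure does not exhaust its budget on heavy pools.

Next, let $i,j$ satisfy $w_i(t)>0$ and $w_i(t)\ge8w_j(t)$, and suppose both are in the pool. Let $z$ be the maximum of $x(t)$ and the queried utilities other than those of $i$ and $j$. Its law given that $i$ is queried equals its law given that $j$ is queried.

Arm $j$ wins with utility above $x(t)$ with probability at most $\frac k{|V|}\mathbb E\bar F_j(z)$. For $i$, the corresponding probability is at least $\frac k{2|V|}\mathbb E\bar F_i(z)$, because

$$
\int_z^\infty F_j\,dF_i\ge\int_z^\infty F_i\,dF_i\ge\bar F_i(z)/2 .
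$$

By (F1), $\bar F_j(z)\le\bar F_i(z)/8$. Each such win of $i$ or $j$ thus goes to $j$ with conditional probability at most $1/5$. The probability that $j$ collects $L$ of these wins before $i$ does is at most $\binom{2L}L5^{-L}\le(4/5)^L$.

Take a union bound over all such pairs, and over all queries from heavy pools for the event of a winning utility below $x(t)$. Except with probability $0.01$, the following holds: as long as all pools have been heavy, no such $j$ is deleted while $i$ remains.

Suppose the procedure reaches a pool $V$ of size $k$ through heavy pools only. Match $V\setminus J$ with $J\setminus V$. Each $i\in V\setminus J$ then has weight at most $8$ times that of its partner. Hence $W_V(t)\le8W_J(t)\le2$.

In every case, some pool is not heavy. The first recorded pool from that moment on is a subset of at least half its size. It satisfies $\frac k{|V|}W_V(t)\le2L$, and (1) gives $\lambda(V)\ge t/(4L+1)\ge t_+/(1000L)$. ∎

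### C.2 Resolving pairs

**Lemma C.1.** Let a fixed set $S\ni i,j$ be queried $q$ times, and apply the test of Algorithm 3. Put $D=\mathbf P(i|S)-\mathbf P(j|S)$.

(a) If $D\le0$, then $i\succ j$ is declared with probability at most $e^{-\beta}$.

(b) If $D>0$ and $qD^2/\mathbf P(i|S)\ge C\beta$, then $i\succ j$ is declared with probability at least $1-2e^{-\beta}$.

*Proof.* Part (a) is Hoeffding's inequality, conditional on $n_i+n_j$.

For (b), write $p=\mathbf P(i|S)\ge D$. By Bernstein's inequality, each of the events $n_i-n_j\ge qD/2$ and $n_i+n_j\le4qp$ fails with probability at most $e^{-cqD^2/p}$. Together they imply the declaration when $C$ is large. ∎

From now on, assume that $U$ and $V$ are as in Proposition 6.1. For $0<t\le t_+$, put

$$
t^\circ:=t/(8000L),\qquad t^*:=\max\{t,t_-\}.
$$

Then $\lambda(V)\ge8t^\circ$, so $\frac k{|V|}W_V(t^\circ)\le\frac1{16}$.

**Lemma C.2.** Let $E$ be a list of $n$ pairs in which every arm other than $1$ occurs at most once. Let $\Omega$ be the total weight of these other arms at $t^\circ$, and let $G=1+n/k+\Omega$. Suppose $\{1,l\}\in E$, $\beta\ge L$ and

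$$
N\ge\frac{CL\beta G}{t\rho_l(t^*)^2}.
$$

Then RESOLVE$(E,\beta)$ declares $1\succ l$ with probability at least $1-(2/3)^L$.

*Proof.* Let $r$ be the largest power of two not exceeding $\max\{1,n/(4G)\}$. This value is admissible and gives $O(G)$ blocks. The block containing $\{1,l\}$ has expected weight at most $1+\frac14$ at $t^\circ$.

Put $z=\min\{\frac12,Lt^*\}\ge\lambda(U)$, and let $S$ be the query built from this block. We choose $b$ so that $\lambda(S)\lesssim z$ with probability at least $3/4$.

If $z\ge1/512$, take $b=0$. Otherwise $k>170$, and the average weight $\omega=W_U(z)/|U|$ lies in $[\frac1{4k},z]$. Let $b$ be the least power of two with $b\omega\ge1/16$. Then $b\omega<1/8$ and $b<k/2$, so $b$ is admissible.

The weight at $z$ of a random $b$-subset of $U$ has mean at least $1/16$ and variance at most $z/8$. By Chebyshev's inequality, it is at least $1/32$ with probability at least $3/4$. In that case $\lambda(S)\le16z$ by (1).

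For either choice of $b$, we have $\mathbb EW_S(t^\circ)\le\frac54+\frac18+\frac1{16}<2$. By Markov's inequality and (1), $\lambda(S)\ge t^\circ/17$ with probability at least $3/4$.

With probability at least $1/2$ we therefore have $t/L\lesssim\lambda(S)\lesssim Lt^*$. Use (F2) if $\lambda(S)\le t^*$, and (F3) otherwise. In both cases

$$
K_l(\lambda(S))\gtrsim t\rho_l(t^*)^2/L .
$$

The set $S$ is queried $\gtrsim N/G$ times. By Lemmas 4.1 and C.1, each of the $L$ independent repetitions declares $1\succ l$ with probability at least $1/3$. ∎

### C.3 Proof of Theorem 6.2

**Correctness and cost of a phase.** A wrong output requires that some arm be declared better than the GCW during a verification. Phase $\phi$ performs at most $L^8$ verification tests that could do so. By Lemma C.1(a), the error probability is at most

$$
\sum_\phi L^8e^{-\beta_\phi}\le\gamma .
$$

A call of RESOLVE makes at most $L^5N$ queries, so a phase makes $O(L^8N)$ queries. Suppose every phase from $\phi_0$ on terminates with conditional probability at least $3/4$. Then $\mathbb E[T^{\mathcal A^*}]\lesssim L^82^{\phi_0}$.

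**Proof of (i).** Consider a phase with

$$
N\ge CH(L^3+L\ln\phi),\tag{8}
$$

in which the conclusion of Proposition 6.1 holds.

**Claim 1.** The knockout ends with $\hat\imath=1$ with probability at least $0.98$.

*Proof.* Consider a round with $n'$ pairs in which arm $1$ is present and has no bye. Its opponent $n$ satisfies $n>n'/L$, except with probability $1/L$. Take $t$ from (3) for this $n$, and write $\rho=\rho_n(t^*)$. The quantity $G$ of Lemma C.2 satisfies

$$
G\le1+\frac{n'}k+\sum_{v\le n}w_v(t)+2n'w_n(t)\lesssim L\,a_n(t)+\min\{n,H\}\,t .
$$

We show that $\min\{n,H\}\,t\lesssim Ht\rho^2$. This is clear if $\rho\ge1/2$. If $\rho<1/2$, it suffices by (3) to show $nt\lesssim a_n(t)$.

- If $t\ge t_-$, then $nt\le2nw_n(t)$.
- If $t<t_-$, then $w_n(t_-)>t_-/2$. Since $x_n\le x_1\le x(t_-)$, (F1) gives $\bar F_n(x_n)\ge\bar F_1(x_1)/2$. Hence $B_n\le2B_1\le2H$ and $\nu_n(H)\ge\min\{n,k\}/2$. By (2), $\min\{n,k\}\,t\le4$, so $nt\le4(1+n/k)$.

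Thus $G\lesssim LHt\rho^2$. By (8), Lemma C.2 applies with $\beta=L$. By Lemma C.1(a), the opposite declaration $n\succ1$ has probability at most $L^5e^{-L}$. Summing over the $\lceil\log_2m\rceil$ rounds proves the claim. ∎

**Claim 2.** If $\hat\imath=1$, each verification round deletes at least a third of $A$ with conditional probability at least $1/2$.

*Proof.* Let $n'=|A|$ and $n=\lfloor n'/32\rfloor+2$. Take $t$ from (3) for this $n$, and write $a=a_n(t)$. Let $Z=A\cap[\min\{n-1,H\}]$. Then

$$
|Z|\le\min\{n'/32,H\},\qquad W_{A\setminus Z}(t)\le32a,\qquad n'/k\le32a .
$$

Consider Step 3(a) with the pool $V$ and the largest power of two $r\le\max\{1,n'/(1024a)\}$. Throughout this step, $|A'|\ge n'/2$. We show that at its end $W_{A'}(t^\circ)\lesssim a$, with probability at least $3/4$. This is trivial if $r=1$, because then $n'\lesssim a$.

For $r\ge2$, call $A'$ *crowded* if $rW_{A'}(t^\circ)/|A'|>2$. In a query made from a crowded $A'$, the following hold:

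- by (7), one of the $r$ sampled arms exceeds $x(t^\circ)$, except with probability $e^{-2}$;
- a sampled arm outside $Z$ exceeds $x(t^\circ)$ with probability at most $1/16$;
- a filler exceeds $x(t^\circ)$ with probability at most $1/16$.

So with probability at least $1/2$, a sampled arm of $Z$ wins and is deleted. The expected number of queries from crowded sets is therefore at most $2|Z|$.

Step 3(a) makes at least $\min\{N,n'/3\}$ queries. By Markov's inequality, $A'$ is at some time not crowded, with probability at least $3/4$. From then on, $W_{A'}(t^\circ)\le2n'/r\lesssim a$.

In this case $G\lesssim a\le Ht\rho_n(t^*)^2/\Gamma$. Since $\beta_\phi/\Gamma\lesssim L+\ln\phi$, condition (8) allows us to apply Lemma C.2 to every $l\in A'$ with $l\ge n$. There are at least $n'/2-n'/32>n'/3$ such arms. All of them are declared worse than arm $1$, except with probability $m(2/3)^L$. ∎

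By Chernoff's bound, at least $L/4$ of the $L$ rounds succeed with probability at least $0.99$. This empties $A$. Together with Proposition 6.1 and Claim 1, the phase terminates with probability at least $3/4$.

Condition (8) holds for all $\phi\ge\phi_0$, where $2^{\phi_0}\lesssim L^3H\ln\ln(8H)$. This proves (i).

**Proof of (ii).** Take $b=0$ and the largest admissible $r$ in RESOLVE. There are $O(m/k)$ blocks. Every test between the GCW $i$ and another arm has $D^2/\mathbf P(i|S)\ge h^2$.

If $N\ge Cm\beta_\phi/(kh^2)$, Lemma C.1 shows that, with probability at least $3/4$, the GCW wins the knockout and each verification round deletes at least half of $A$. The phase then terminates.

This condition holds for all $\phi\ge\phi_0$, where

$$
2^{\phi_0}\lesssim\frac m{kh^2}\,L\,\big(\Gamma+\ln\ln(16/h)\big).
$$

This proves (ii). It also shows that $\mathcal A^*$ terminates almost surely on every model with a strict GCW, so $\mathcal A^*$ is a $\gamma$-solution. ∎
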